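\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\title{The Price of Accuracy: Unavoidable Leakage of Local Covariances\\ in Federated Principal Component Analysis}
\author{Claude}
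\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much federated principal component analysis (PCA) must reveal about the local covariance matrices when the clients share no keys or masks. Simultaneous subspace iteration (SSI) is known to expose these matrices, and masked algorithms have been designed to avoid this. We prove that no algorithm improves on SSI by more than a constant factor. Leakage is measured by the mutual information between the center's view and a blurred copy of an $n\times n$ local covariance matrix. For a fixed number of clients and components, and Gaussian samples with a constant eigengap and a sufficiently large constant sample-to-dimension ratio, the exact principal subspace leaks only $O(n)$ nats. In contrast, every protocol that computes it to accuracy $\eps$ leaks $\Omega(n\min\{\log(1/\eps),n\})$ nats about every client except possibly one. SSI attains this order, and one client can indeed be spared. The lower bound allows arbitrary local computation, private randomness, real-valued messages, and any number of rounds. In particular, every algorithm that converges to the principal subspace eventually discloses a constant fraction of the information in the blurred matrices of all clients but one.
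\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a data set by a subspace of small dimension. When the data belong to several parties, one hopes to publish this summary and little else.

Let $A=[A_1\;\cdots\;A_d]$, where $A_i\in\R^{n\times m}$ holds $m$ samples with $n$ features, and let $C_i=A_iA_i^\top/m$. PCA asks for a solution $Z^*$ of
\begin{equation*}
\max_{Z\in\R^{n\times p},\;Z^\top Z=I_p}\quad \tr\big(Z^\top(C_1+\cdots+C_d)Z\big).
\end{equation*}
The subspace spanned by $Z^*$ has fewer than $np$ degrees of freedom, while each $C_i$ has about $n^2/2$. We ask how many of the latter must be given away to compute the former.

\subsection{Federated Setting}

We adopt the setting of \citet{Wang2020}. Client $i$ owns $A_i$, all traffic passes through a center, and neither pre-agreed encryption nor coordinated masking is available. We place no other restriction on the algorithm.

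\begin{definition}[Protocol]\label{def:protocol}
The clients and the center have independent random seeds. The transcript $\tau$ consists of the center's seed followed by finitely many messages from the clients. The preceding transcript determines the sender of the next message. The message is a measurable function, with values in a standard Borel space, of the preceding transcript and of the sender's data and seed. The output $Z$, with $Z^\top Z=I_p$, is a function of $\tau$. The protocol is \emph{$\eps$-accurate} if
\[
\Prob\big(\|ZZ^\top-Z^*Z^{*\top}\|_{\mathrm F}\le\eps\big)\ge 1/2 .
\]
In one \emph{round}, each client sends at most one message.
\end{definition}

Since the clients may read the whole transcript, messages from the center need not be listed.

\citet{Wang2020} call an algorithm \emph{intrinsically private} if $C_i$ cannot be computed from the shared quantities. Read literally, this is easy to arrange, since each client can add a secret multiple of the identity to its matrix before running a classic method. Almost nothing is hidden in this way. We therefore measure how much the center learns.

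\begin{definition}[Leakage]\label{def:leak}
Let $G_i$ be symmetric $n\times n$ matrices, independent of each other and of everything else, with independent $N(0,1/n)$ entries above the diagonal and $N(0,2/n)$ entries on it. Fix $\nu>0$. The \emph{leakage} of a random variable $\tau$ about client $i$ is the mutual information
\[
\cL_i(\tau)=I(C_i+\nu G_i\,;\,\tau).
\]
\end{definition}

The blur $\nu G_i$ belongs to the measure and plays no part in the algorithm. Without it, one exact real number would count as infinite leakage, and so would the answer itself. With it, each entry of $C_i$ is worth a bounded number of nats. Blurring only decreases mutual information, so it makes lower bounds stronger.

\subsection{Overview of Related Works}

In federated simultaneous subspace iteration (SSI), client $i$ sends $C_iZ^{(t)}$, and the center orthonormalizes the sum to obtain $Z^{(t+1)}$. After about $n/p$ iterations the center can solve for $C_i$, as observed by \citet{Wang2020}; see also \citet{Hartebrodt2022}. The algorithm FAPS of \citet{Wang2020} replaces $C_i$ by masks built from private local subspaces, so that these linear equations are no longer available. This leaves open whether masking reduces what the center learns, and whether any algorithm can do so.

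Known negative results address different questions. Reconstruction attacks such as that of \citet{Gade2016} target particular iterations. \citet{Nozari2015} show that asymptotically stable iterations with decaying message noise cannot be differentially private, but their proof distinguishes two inputs with different solutions. Differentially private federated PCA \citep{Grammenos2020,Li2024} likewise protects against what the answer reveals, and perturbs the answer. Our subject is the information released beyond the answer.

Communication-efficient PCA has been studied by \citet{Garber2017}, \citet{Alimisis2021} and \citet{Li2025}, among others. Lower bounds are known for communication \citep{Boutsidis2016} and for matrix-vector queries \citep{Simchowitz2018}. Quadratic communication bounds hold for related problems that are exact or ill-conditioned \citep{Luo1993,Dagan2019}. Counting bits cannot settle our question, because merely writing down the answer takes on the order of $n\log(1/\eps)$ bits.

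The closest conceptual precedent is the theory of private two-party computation. \citet{Kushilevitz1992} characterized the finite functions that can be computed without additional disclosure. \citet{BarYehuda1993} and \citet{Ada2014} quantified the additional disclosure for discrete problems. We know of no earlier lower bound of this kind for PCA at finite accuracy.

\subsection{Our Contributions}

Under Assumption~\ref{asp:data} below, we establish the following.
\begin{enumerate}
\item[(1)] The exact principal subspace has leakage $O(n)$ (Proposition~\ref{prop:output}).
\item[(2)] Every $\eps$-accurate protocol has leakage $\Omega(n\min\{\log(1/\eps),n\})$ about all clients but one (Theorem~\ref{thm:main}). This is our main result.
\item[(3)] SSI in exact arithmetic attains this order (Proposition~\ref{prop:ssi}).
\item[(4)] A protocol with $o(\log(1/\eps))$ rounds has leakage of the maximal order $n^2$ about all clients but one (Theorem~\ref{thm:main}).
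\end{enumerate}
Thus the gradual exposure seen in SSI is a property of the problem. Masks, added noise and local eigensolvers can change only the constant.

The proof rests on the fact that the clients remain independent given any part of the transcript. When the answer is uncertain at a given scale, this independence forces a correlation between the local matrices and the next digits of the local gradients. The correlation is worth order $n$ nats. The main difficulty is to add these contributions over scales, since an arbitrary protocol has no iterates and need not produce digits in their natural order. We impose an order by interleaving the protocol with inexpensive questions, and we show that it cannot skip many scales at once unless it leaks order $n^2$ nats.

Several ingredients have precedents. The questions are in the spirit of the density-restoring partitions of \citet{Goos2017}. The replay of a protocol step resembles the forking argument of \citet{Pointcheval2000}. Correlation statistics are used as tracing attacks by \citet{Dwork2015}, and we convert them into information as in \citet{Xu2017}.

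\subsection{Notations}

We write $\norm{\cdot}$ for the Frobenius norm, $\ip{\cdot,\cdot}$ for its inner product, and $\norm{\cdot}_2$ for the spectral norm. Logarithms are natural. In Sections~\ref{sec:audit} and~\ref{sec:analysis} and the appendices, the unindexed letter $K$ and the constants in $O(\cdot)$ depend only on the parameters $d,p,\gamma$ of Assumption~\ref{asp:data}, and may change from line to line. An error term that stands for a matrix is measured in the Frobenius norm. Other constants may also depend on $\alpha$ and $\nu$. No constant depends on $n$, $\eps$ or the protocol, and $n$ is always taken sufficiently large.

\subsection{Organization}

Section~\ref{sec:model} gives the data model and two benchmarks. Section~\ref{sec:audit} develops a procedure for auditing an arbitrary protocol. Section~\ref{sec:analysis} uses it to prove the lower bound, and the last section concludes. The longer proofs are in two appendices.

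\section{Leakage Model}\label{sec:model}

We first specify the data. We then bound the leakage of the answer and of SSI.

\subsection{Data and the Meaning of Leakage}

\begin{assumption}\label{asp:data}
The parameters $d\ge2$, $p\ge1$, $\gamma\in(0,1)$ and $\nu>0$ are fixed. The matrices $A_i$ are independent, and the columns of $A_i$ are independent samples from $N(0,\Sigma_i)$, where
\[
\gamma I\preceq\Sigma_i\preceq I,\qquad
\lambda_p\Big(\sum_i\Sigma_i\Big)-\lambda_{p+1}\Big(\sum_i\Sigma_i\Big)\ge\gamma .
\]
Moreover $m=\alpha n$ for a fixed integer $\alpha\ge\alpha_0(d,p,\gamma)$, where $\alpha_0$ is sufficiently large.
\end{assumption}

The populations may differ between clients, and the protocol may depend on them. All results hold for every such choice of $\Sigma_1,\dots,\Sigma_d$.

For fixed symmetric matrices $C$ and $C'$, the relative entropy of their blurred copies is
\begin{equation}\label{eq:kl}
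\mathrm{KL}(C+\nu G_i\,\|\,C'+\nu G_i)=\frac{n}{4\nu^2}\norm{C-C'}^2 .
\end{equation}
Since $\E\norm{C_i-\Sigma_i}^2$ has order $n$, leakage never exceeds order $n^2$.

Leakage also has a meaning in terms of reconstruction. Let $\mathrm{mmse}_i(s)$ be the least mean squared error in estimating $C_i$ from $\sqrt s\,C_i+G_i$. Let $\mathrm{mmse}_i(s\mid\tau)$ be that error when $\tau$ is also available. The formula of \citet{Guo2005} gives
\[
\cL_i(\tau)=\frac n4\int_0^{\nu^{-2}}\big(\mathrm{mmse}_i(s)-\mathrm{mmse}_i(s\mid\tau)\big)\,ds .
\]
Hence leakage of order $n^2$ means that an observer with a rough copy of $C_i$ can use $\tau$ to remove a constant fraction of its error.

\subsection{Two Benchmarks}

The following two propositions are proved in Appendix~A. The first shows that the answer reveals little, even at infinite precision and even to all other clients together.

\begin{proposition}\label{prop:output}
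There is a constant $\bar c$ such that $\cL_i\big(Z^*Z^{*\top},(A_j)_{j\ne i}\big)\le\bar c\,n$ for every $i$.
\end{proposition}

\begin{proposition}\label{prop:ssi}
There is a constant $\bar c$ such that the transcript of $t$ iterations of federated SSI, from a starting point independent of the data, satisfies $\cL_i(\tau)\le\bar c\,n\min\{t,n\}$ for every $i$. Started from the dominant eigenspace of $\sum_i\Sigma_i$, SSI is $\eps$-accurate after at most $\bar c\log(1/\eps)$ iterations, for $\eps\le1/2$.
\end{proposition}

\section{Development of an Auditing Procedure}\label{sec:audit}

Fix a protocol and two clients, labeled $1$ and $2$. In this section we construct an auditor who reads the transcript one message at a time and asks these two clients for some additional information. The auditor is a device of the proof and does not affect the messages of the protocol.

\subsection{A Fixed-point Form of PCA}

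Put $\delta=\alpha^{-1/2}$. By the choice of $\alpha_0$, we may assume that $\delta$ is smaller than any given function of $d,p,\gamma$. Rotate coordinates so that $\sum_i\Sigma_i=\mathrm{diag}(\Lambda_1,\Lambda_2)$ is diagonal with decreasing entries, where $\Lambda_1$ is $p\times p$. This does not change the leakage. Write $A_i=\Sigma_i^{1/2}\Gamma_i$ with $\Gamma_i$ standard Gaussian, and
\[
C_i-\Sigma_i=\begin{pmatrix}F_i&B_i^\top\\ B_i&E_i\end{pmatrix},\qquad F_i\in\R^{p\times p}.
\]
Standard Gaussian matrix bounds \citep{Vershynin2018} show that the event
\[
\cE=\big\{\|\Gamma_i\Gamma_i^\top/m-I\|_2\le3\delta\ \text{ and }\ \norm{F_i}_2\le\delta^2\ \text{ for all } i\big\}
\]
fails with probability exponentially small in $n$.

On $\cE$, the Davis--Kahan theorem shows that the principal subspace is the range of $\binom{I_p}{X^*}$, where $\norm{X^*}\le K_0\delta$ and $K_0=K_0(d,p,\gamma)$. Let $\pi$ be the metric projection onto the ball $\norm X\le K_0\delta$, and define
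\[
\cT X=X\Lambda_1-\Lambda_2X,\qquad g_i(X)=B_i+E_iX-XF_i-\pi(X)B_i^\top\pi(X).
\]
Invariance of the principal subspace gives the Riccati equation
\begin{equation}\label{eq:riccati}
\cT X^*=f(X^*)+y_1+y_2,\qquad y_i=g_i(X^*),\quad f=\sum_{j\ge3}g_j .
\end{equation}
The operator $\cT$ is self-adjoint, has spectrum in $[\gamma,d]$, and acts on each column separately. For all $X$ and $X'$,
\begin{equation}\label{eq:linear}
g_i(X)-g_i(X')=E_i(X-X')+O(\delta^2\norm{X-X'}),\qquad\norm{E_i}_2\le3\delta .
\end{equation}
In particular, $f$ and the $g_i$ are $O(\delta)$-Lipschitz. For any $O(\delta)$-Lipschitz map $h$, the contraction principle shows that $\cT-h$ is a bijection with a $(2/\gamma)$-Lipschitz inverse. We use this fact without further mention.

\emph{Throughout the audit, we condition on $\cE$ and on $\norm{G_1}_2,\norm{G_2}_2\le3$.} This conditioning preserves the independence of the clients and of the blurs. The next lemma, proved in Appendix~A, collects the remaining properties of the data that we need.

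\begin{lemma}\label{le:prior}
Under the conditioned law, the following statements hold.
\begin{enumerate}
\item[(i)] There are deterministic matrices $D_i$ with $\frac{\gamma^2}{2}I\preceq D_i\preceq I$ and $\norm{\E E_i}_2+\|\E E_i^2-\delta^2D_i\|_2\le\delta^3$. Also $\E\norm{B_i-\E B_i}^2\ge\gamma^2\delta^2/3$.
\item[(ii)] If a real function $\varphi$ of $(C_1,C_2,G_1,G_2)$ is $1$-Lipschitz on the support, then $\E e^{t(\varphi-\E\varphi)}\le e^{Kt^2/n}$ for all $t\in\R$.
\end{enumerate}
\end{lemma}

\subsection{Levels and Questions}

Let $\omega_i$ denote the data and seed of client $i$. The auditor initially knows the center's seed and $\omega_3,\dots,\omega_d$. Its \emph{history} consists of these and of everything it has read since. Each new item is a function of the history and of a single $\omega_i$. By induction, the conditional law of $(\omega_1,\omega_2)$ given the history is a product $\mu_1\otimes\mu_2$, and an item supplied by one client changes only that client's factor.

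The procedure has a small parameter $\eta\in(0,1)$ and a number of levels $k$. We set
\begin{equation}\label{eq:param}
J=\lceil2\log_2(1/\delta)\rceil,\quad\text{and require}\quad k\le n,\qquad(5/\delta)^{2p^2k}\le e^{\eta n/2}.
\end{equation}
Let $\sigma_0=K\delta$ be an upper bound for $\norm{y_1}$ and $\norm{y_2}$, and let $\sigma_\ell=2^{-\ell}\sigma_0$. At level $\ell$, the auditor holds matrices $Y_{1,\ell}$ and $Y_{2,\ell}$, starting from $Y_{i,0}=0$, such that
\begin{equation}\label{eq:inv}
\norm{y_i-Y_{i,\ell}}\le\sigma_\ell\qquad\text{almost surely}.
\end{equation}
It defines $X_\ell$ by $\cT X_\ell=f(X_\ell)+Y_{1,\ell}+Y_{2,\ell}$. Then
\begin{equation}\label{eq:near}
\norm{X_\ell-X^*}=O(\sigma_\ell),\qquad\norm{g_i(X_\ell)-y_i}=O(\delta\sigma_\ell)\le\sigma_\ell/4 .
\end{equation}

Both clients are \emph{pending} at the start of a level. A rational matrix $Y$ is \emph{heavy} for client $i$ if
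\[
\mu_i\big(\norm{g_i(X_\ell)-Y}\le\sigma_\ell/4\big)\ge e^{-\eta n}.
\]
If a pending client has a heavy matrix $Y$, the auditor asks the \emph{question} whether $\norm{g_i(X_\ell)-Y}\le\sigma_\ell/4$. On a positive answer it sets $Y_{i,\ell+1}=Y$, and the client ceases to be pending. By \eqref{eq:near}, this maintains \eqref{eq:inv}. When no question is available, every pending client $i$ is \emph{diffuse}, meaning that
\begin{equation}\label{eq:diffuse}
\mu_i\big(\norm{g_i(X_\ell)-Y}\le\sigma_\ell/5\big)<e^{-\eta n}\qquad\text{for every matrix } Y .
\end{equation}

\subsection{Probes}

A \emph{probe} at level $\ell$ prepares a test in directions that have not been tested before. It uses an orthogonal projector $\Pi$ on $\R^{n-p}$ of rank at most $2pk$, specified below. Each of the two clients reports $\Pi(g_i(X_\ell)-Y_{i,\ell})$, rounded to a $\delta\sigma_\ell$-net of the ball of radius $2\sigma_\ell$ in the space of such matrices. By \eqref{eq:param}, each report has at most $e^{\eta n/2}$ possible values.

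After both reports, let $\bar g_i=\int g_i\,d\mu_i$, and define $\bar X$ and $\bar Y_i$ by
\[
\cT\bar X=f(\bar X)+\bar g_1(\bar X)+\bar g_2(\bar X),\qquad\bar Y_i=\bar g_i(\bar X).
\]
The probe becomes \emph{complete} when level $\ell+J$ is reached. At that time the auditor records
\begin{equation}\label{eq:z}
z_i=(Y_{i,\ell+J}-\bar Y_i)/\sigma_\ell,\qquad i=1,2 .
\end{equation}
Probes will be at least $J$ levels apart, so each one is complete before the next begins. The range of $\Pi$ is the span of the columns of all matrices \eqref{eq:z} recorded at earlier probes.

\subsection{Procedure Description}

Algorithm~\ref{alg:audit} states the procedure. Choices among clients and rational matrices follow a fixed order. A \emph{step} is either a probe or the reading of a protocol message. Steps occur only when all pending clients are diffuse. Each question has a positive answer with conditional probability at least $e^{-\eta n}$, so the procedure terminates almost surely.

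\begin{algorithm}[ht]
\caption{Audit of a protocol at clients 1 and 2.}\label{alg:audit}
Set $\ell:=0$ and $Y_{1,0}:=Y_{2,0}:=0$, and mark both clients pending\;
\While{$\ell<k$}{
\uIf{a pending client has a heavy matrix}{
Ask the corresponding question\;
If no client remains pending, set $\ell:=\ell+1$ and mark both pending\;}
\uElseIf{no probe has been made at levels $\ell-J+1,\dots,\ell$}{Make a probe\;}
\uElseIf{the protocol has an unread message}{Read the next message\;}
\Else{Stop\;}
}
\KwOut{the final history $H$.}
\end{algorithm}

\section{Leakage Analysis}\label{sec:analysis}

We now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp:data}, there are constants $c,\eps_0,n_0>0$ with the following property. Let $n\ge n_0$ and $0<\eps\le\eps_0$, and let $\tau$ be the transcript of any $\eps$-accurate protocol.
\begin{enumerate}
\item[(i)] For all clients $i$ with at most one exception,
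\[
\cL_i(\tau)\ge c\,n\min\{\log(1/\eps),\,n\}.
\]
\item[(ii)] If the protocol has at most $c\log(1/\eps)$ rounds, then $\cL_i(\tau)\ge c\,n^2$ for all clients $i$ with at most one exception.
\end{enumerate}
\end{theorem}

The exception is necessary. If clients $2,\dots,d$ publish their data and client $1$ announces $Z^*Z^{*\top}$, then $\cL_1(\tau)\le\bar c\,n$ by Proposition~\ref{prop:output}.

The proof uses three propositions, established in Appendix~B. Let $\tilde E_i$ be the lower right block of $C_i+\nu G_i-\Sigma_i$, and let $\tilde E=(\tilde E_1,\tilde E_2)$. Under the conditioned law, put
\[
L=I(\tilde E_1;\tau)+I(\tilde E_2;\tau),\qquad L^+=I(\tilde E;H).
\]
The first proposition says that the audit adds little information.

\begin{proposition}\label{prop:cost}
We have $L^+\le L+4\eta nk$.
\end{proposition}

The second says that a protocol with small leakage cannot skip levels.

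\begin{proposition}\label{prop:levels}
There are constants $K_1,\eta_0>0$ and, for each $\eta\le\eta_0$, a constant $c_1>0$ such that the following holds. Suppose that the protocol is $\eps$-accurate, $\sigma_k\ge K_1\eps$, and $L^+\le c_1n^2$. Then, with probability at least $1/4$, the audit reaches level $k$ and every $J$ consecutive levels below $k$ contain a step.
\end{proposition}

Both propositions also hold, with the same proofs, if all probes are omitted from Algorithm~\ref{alg:audit}. The third says that probes certify leakage.

\begin{proposition}\label{prop:probes}
There is a constant $K_2$, independent of $\eta$, such that the number $N$ of probes satisfies $\E N\le K_2\big(1+\sqrt{kL^+/n}\big)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to bound $\cL_1(\tau)+\cL_2(\tau)$ from below for an arbitrary pair of clients. The event on which we conditioned has probability at least $1/2$, and its indicator has entropy at most $\log2$. Hence
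\[
L\le2\big(\cL_1(\tau)+\cL_2(\tau)\big)+4\log2,
\]
and it suffices to bound $L$.

Choose $\eta\le\eta_0$ with $K_2\sqrt{5\eta}\le1/(32J)$. Then choose $\kappa>0$ so that $5\eta\kappa\le c_1$ and \eqref{eq:param} holds for all $k\le\kappa n$. Take
\[
k=\min\big\{\lfloor\log_2(\sigma_0/(K_1\eps))\rfloor,\ \lfloor\kappa n\rfloor\big\}.
\]
For small $\eps_0$ and large $n_0$, we have $k>\max\{2J,32JK_2\}$, and $k$ is at least a constant multiple of $\min\{\log(1/\eps),n\}$.

Suppose that $L\le\eta nk$. Then $L^+\le5\eta nk\le c_1n^2$ by Proposition~\ref{prop:cost}, so Proposition~\ref{prop:levels} applies. On its event, the first probe occurs below level $J$. A probe at level $\ell\le k-2J$ is followed by another below level $\ell+2J$. Thus $N\ge\lfloor k/(2J)\rfloor\ge k/(4J)$ on that event. Proposition~\ref{prop:probes} now gives
\[
\frac{k}{16J}\le\E N\le K_2+K_2k\sqrt{5\eta}\le K_2+\frac{k}{32J},
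\]
which is a contradiction. Hence $L>\eta nk$, proving (i).

For (ii), we may assume that $k<\lfloor\kappa n\rfloor$, as otherwise the bound just proved has order $n^2$. Then $k\ge\frac12\log_2(1/\eps)$ for small $\eps_0$. Run the audit without probes. If $L\le c_1n^2/5$, then $L^+\le c_1n^2$, and Proposition~\ref{prop:levels} shows that at least $\lfloor k/J\rfloor$ messages are sent with positive probability. This is impossible in $c\log(1/\eps)$ rounds when $c$ is small.
\end{proof}

\begin{corollary}
Let Assumption~\ref{asp:data} hold and let $n\ge n_0$.
\begin{enumerate}
\item[(i)] Uniformly in $\eps\le\eps_0$, the infimum of $\max_i\cL_i(\tau)$ over all $\eps$-accurate protocols is
\[
\Theta\big(n\min\{\log(1/\eps),n\}\big),
\]
and SSI attains this order.
\item[(ii)] Suppose that the iterates of an algorithm converge to the principal subspace with probability greater than $1/2$. Then, after finitely many iterations, its leakage is at least $c\,n^2$ about all clients but one.
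\end{enumerate}
\end{corollary}

\begin{proof}
For (i), combine Theorem~\ref{thm:main} with Proposition~\ref{prop:ssi}. For (ii), stop the algorithm at an iteration where it is $\min\{e^{-n},\eps_0\}$-accurate.
\end{proof}

The lower bounds apply to FAPS whenever it reaches the stated accuracy, for every local solver and every private penalty rule. They apply equally to any other masked eigensolver.

\section{Conclusions}

Without keys or coordinated masks, each digit of accuracy in federated PCA costs order $n$ nats about all local covariance matrices but one, until a constant fraction of their blurred content has been disclosed. The principal subspace itself reveals only order $n$ nats in total, so this loss is caused by the computation. SSI already attains the optimal order.

The theorem is information-theoretic. It does not rule out cryptographic secure aggregation \citep{Bonawitz2017} or private channels between clients, and it does not assert exact or computationally efficient recovery of $C_i$. We have not optimized the constants. Their sharp dependence on $p$, $d$, the eigengap and $m/n$ remains open, as does the case of small $m/n$.

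\appendix

\section*{Appendix A. Proofs of the Preliminary Results}

\begin{proof}[Proof of Lemma~\ref{le:prior}]
Let $S_{11},S_{21},S_{22}$ be the blocks of $\Sigma_i$. Before conditioning, $E_i$ and $B_i$ have mean zero, and Gaussian fourth moments give
\[
\E E_i^2=\frac{\tr(S_{22})S_{22}+S_{22}^2}{m}=:\delta^2D_i,\qquad
\E\norm{B_i}^2\ge\frac{\tr(S_{11})\tr(S_{22})}{m}\ge\frac{\gamma^2\delta^2}{2}.
\]
The conditioning changes these moments by $o(1)$, because $\norm{C_i}_2$ has bounded moments. This proves (i).

For (ii), regard $\varphi$ as a function of the underlying standard Gaussian variables. On the conditioning event we have $\norm{\Gamma_i}_2\le2\sqrt m$, so this function is $(K/\sqrt n)$-Lipschitz there. Extend it to the whole space with the same constant and apply Gaussian concentration. Conditioning at most doubles the tails, and recentering at the conditional mean changes only the subgaussian constant.
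\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:output}]
Revealing whether $\cE$ holds costs at most $\log2$. By \eqref{eq:kl}, its complement contributes at most $\frac{n}{4\nu^2}\E[\norm{C_i-\Sigma_i}^2;\cE^c]=o(1)$. We may therefore condition on $\cE$. By the chain rule and \eqref{eq:kl}, the first $p$ rows and columns of the blurred matrix contribute at most $\frac{n}{4\nu^2}\E[\norm{F_i}^2+2\norm{B_i}^2\mid\cE]$, which has order $n$. It remains to show that the mutual information between $E_i$ and $X^*$, given $\cE$ and the other clients' data, is $O(n)$.

Let $W_{11},W_{21},W_{22}$ be the blocks of $C_i$. Let $\mathcal A$ consist of the other clients' data, $W_{22}$, and the Schur complement $W_{11}-W_{21}^\top W_{22}^{-1}W_{21}$. Before conditioning on $\cE$, the law of $W_{21}$ given $\mathcal A$ is Gaussian. Its covariance is the Kronecker product of $W_{22}/m$ with the corresponding Schur complement of $\Sigma_i$ \citep[Theorem~3.2.10]{Muirhead1982}. For values of $\mathcal A$ compatible with $\cE$, its density is thus at most $(Km)^{q/2}$, where $q=(n-p)p$.

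Fix $\mathcal A$, and consider two values $W_{21},W_{21}'$ compatible with $\cE$, with solutions $X,X'$. The corresponding values of $F_i$ differ by $O(\norm{W_{21}-W_{21}'})$. Subtracting the two equations \eqref{eq:riccati} gives
\[
\cT(X-X')=W_{21}-W_{21}'+O\big(\delta\norm{X-X'}+\delta\norm{W_{21}-W_{21}'}\big).
\]
So $W_{21}$ is a $K$-Lipschitz function of $X^*$. Consequently, $X^*$ has density at most $(Km)^{q/2}/\Prob(\cE\mid\mathcal A)$ given $\mathcal A$ and $\cE$. It lies in a fixed ball of volume at most $(K\delta^2/n)^{q/2}=(K/m)^{q/2}$. Its relative entropy to the uniform law on that ball is therefore at most $Kn-\log\Prob(\cE\mid\mathcal A)$. By Jensen's inequality, the last term has mean at most $-\log\Prob(\cE)$ given $\cE$. Hence $I(\mathcal A;X^*\mid\cE)=O(n)$, which suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ssi}]
Given the starting point and the other clients' data, the transcript is determined by $pt$ adaptive products of $\Gamma_i$ with a vector and $pt$ such products of $\Gamma_i^\top$. Let $P$ and $P'$ project onto the orthogonal complements of the left and right query vectors. Conditionally on all this information, $P\Gamma_iP'$ is still standard Gaussian on the corresponding subspace. For a fresh Gaussian matrix $\Gamma''$, put
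\[
\Gamma'=P\Gamma_iP'+\Gamma''-P\Gamma''P' .
\]
Then $\Gamma'$ is standard Gaussian and independent of $\tau$, and $\Gamma_i-\Gamma'$ has rank at most $2pt$. If $C'$ is the covariance matrix built from $\Gamma'$, then $C_i-C'$ has rank at most $4pt$. Joint convexity of relative entropy and \eqref{eq:kl} yield
\[
\cL_i(\tau)\le\frac{n}{4\nu^2}\E\norm{C_i-C'}^2\le\frac{n}{4\nu^2}\min\{4pt,n\}\,\E\norm{C_i-C'}_2^2 .
\]
The last expectation is bounded, which proves the first claim.

On $\cE$, the tangent of the largest angle between the stated starting point and $Z^*$ is $\norm{X^*}_2\le1$. Each iteration multiplies it by at most $\lambda_{p+1}(\sum_iC_i)/\lambda_p(\sum_iC_i)\le1-\gamma/(4d)$. The second claim follows.
\end{proof}

\section*{Appendix B. Proofs for the Leakage Analysis}

All probabilities in this appendix refer to the conditioned law. We use the variational inequality $\E_P\varphi\le\mathrm{KL}(P\|P')+\log\E_{P'}e^{\varphi}$, and its consequence for events,
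\begin{equation}\label{eq:event}
P(\mathcal W)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(\mathcal W))}.
\end{equation}

Call the answers to questions and the reports in probes \emph{auxiliary items}. The \emph{surprisal} of such an item is minus the logarithm of its conditional probability given the preceding history. If a client supplies only auxiliary items during some period, with total surprisal $s$, then its new factor $\mu_i$ is at most $e^s$ times the old one.

\begin{lemma}\label{le:surprise}
The total surprisal of one client at one level has mean at most $2\eta n$. It exceeds $3\eta n$ with probability at most $2e^{-\eta n/2}$.
\end{lemma}

\begin{proof}
There is at most one positive answer, and its surprisal is at most $\eta n$. There is at most one report. It has at most $e^{\eta n/2}$ values, so its surprisal has mean at most $\eta n/2$ and exceeds $\eta n$ with probability at most $e^{-\eta n/2}$.

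Let $q_j$ be the conditional probability of a negative answer to the $j$th question. The products $\prod_{j\le t}\mathbf 1\{\text{answer }j\text{ is negative}\}/q_j$, with $0/0=0$, form a nonnegative supermartingale starting at $1$. By the maximal inequality, the total surprisal of the negative answers exceeds $x$ with probability at most $e^{-x}$. Adding the three contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Let $\tau^+=(\tau,\omega_3,\dots,\omega_d)$. The clients are independent both a priori and given $\tau$, so $I(\tilde E;\tau^+)=L$. The final history is a function of $\tau^+$ and the auxiliary items. Thus $L^+-L$ is at most the entropy of these items given $\tau^+$. The history preceding an item is a function of $\tau^+$ and the earlier items. By the chain rule, this entropy is at most the expected total surprisal, which is at most $2k\cdot2\eta n$.
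\end{proof}

Next we prepare for Proposition~\ref{prop:levels}. Statements below about clients $1$ and $2$ also hold with their roles exchanged.

\begin{lemma}\label{le:miss}
Suppose that client $2$ is diffuse at level $\ell$. Let $X$ be determined by the history, $\omega_1$, and independent randomness. Conditionally on these, the event $\norm{X^*-X}\le\sigma_\ell/(10d)$ has probability less than $e^{-\eta n}$.
\end{lemma}

\begin{proof}
By \eqref{eq:riccati} and \eqref{eq:near}, we have $g_2(X_\ell)=\cT X^*-f(X_\ell)-g_1(X_\ell)+O(\delta\sigma_\ell)$. On the stated event, $g_2(X_\ell)$ is therefore within $\sigma_\ell/5$ of the known matrix $\cT X-f(X_\ell)-g_1(X_\ell)$. The conditional law of $\omega_2$ is still $\mu_2$, so \eqref{eq:diffuse} applies.
\end{proof}

A step at level $\ell$ is a \emph{collapse} if level $\ell+J$ is reached before any further step. The collapse is \emph{tame} if each client's total surprisal, from the beginning of the step until level $\ell+J$ is reached, is at most $3\eta Jn$.

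\begin{lemma}\label{le:collapse}
For every sufficiently small $\eta$, there is $c_1>0$ such that, if $L^+\le c_1n^2$, a tame collapse occurs with probability at most $1/8+o(1)$.
\end{lemma}

\begin{proof}
We replay each step many times. If collapses were likely, the replays would approximately reveal $E_1$ or $E_2$ in order $n$ independent directions. Until the last part of the proof, fix a level $\ell$, write $\sigma=\sigma_\ell$, and consider only steps at this level at which client $2$ is pending. Index these steps by $t$, and let $H_t$ be the history just before step $t$.

\smallskip\noindent\emph{Replays.}
The \emph{endpoint} of a collapse is $(X,Y)=(X_{\ell+J},Y_{1,\ell+J})$. Since $2^{-J}\le\delta^2$, relations \eqref{eq:inv} and \eqref{eq:near} give $\norm{X-X^*}=O(\delta^2\sigma)$ and $\norm{X-X_\ell}\le K_3\sigma$, where $K_3=O(1)$. They also give
\begin{equation}\label{eq:incident}
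\norm{g_1(X)-Y}\le2\delta^2\sigma .
\end{equation}
Call any pair satisfying \eqref{eq:incident} \emph{incident}.

Let $\rho_t(\mathcal B)$ be the probability, given $H_t$, that step $t$ is a tame collapse with endpoint in $\mathcal B$. A collapsing step is either a probe or a message from client $2$, because otherwise client $2$ remains pending without a heavy matrix. During a tame collapse, client $1$ thus supplies only auxiliary items, and $\mu_1$ grows by a factor of at most $e^{3\eta Jn}$. Therefore, almost surely and for all Borel sets $\mathcal B$,
\begin{equation}\label{eq:dominate}
\Prob(\text{step $t$ is a tame collapse with endpoint in }\mathcal B\mid H_t,\omega_1)\le e^{3\eta Jn}\rho_t(\mathcal B).
\end{equation}

For each $t$, simulate $M=\lceil e^{4\eta Jn}\rceil$ independent continuations from $H_t$, with inputs drawn from the conditional law given $H_t$. List the endpoints of those simulations in which step $t$ is a tame collapse. Let $\mathcal Y$ be the combined list over all $t$. A run has at most one collapse at level $\ell$, so
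\begin{equation}\label{eq:list}
\E|\mathcal Y|\le M,\qquad\Prob(|\mathcal Y|>M^2)\le1/M .
\end{equation}
These bounds do not depend on the number of steps. The simulations are conditionally independent of the true inputs and blurs given $H$.

\smallskip\noindent\emph{Selection.}
Put $c_0=1/(30d\sqrt p)$. Scan the simulations in order, maintaining a subspace $\mathcal U\subset\R^{n-p}$ and a set $\cN$ of matrices, initially $\{0\}$ and empty. Select a listed pair $(X,Y)$ if it is incident for the true $\omega_1$ and $X\notin\cN$. Denote the selected pairs by $(X^j,Y^j)$, $j\ge0$. For $j\ge1$, adjoin to $\mathcal U$ a column of $X^j-X^0$ at distance greater than $c_0\sigma$ from it. After each selection, set
\[
\cN=\big\{X:\ \norm{X-X_\ell}\le K_3\sigma,\ \text{every column of $X-X^0$ is within $c_0\sigma$ of $\mathcal U$}\big\}.
\]
This definition guarantees that the required column exists. Stop, and call the selection \emph{full}, after $r+1$ selections.

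Since $\dim\mathcal U\le r$, each set $\cN$ is covered by $K_4^r$ balls of radius $\sigma/(15d)$, where $2\le K_4=O(1)$. We take $r=\lfloor\eta n/(2\log K_4)\rfloor$. If a true endpoint has $X\in\cN$, then $X^*$ is within $\sigma/(10d)$ of one of the centers. Apply Lemma~\ref{le:miss} at the time $\cN$ is created. As at most $r+1$ sets are created, the probability that a true endpoint lies in any of them is at most $(r+1)e^{-\eta n/2}$.

Let $\cN_t$ be the set after the simulations for step $t$ have been scanned. Let $h_t=0$ if the selection is then full, and otherwise let $h_t$ be the $\rho_t$-measure of the incident pairs with $X\notin\cN_t$. The sets $\cN$ increase, so each of these $M$ simulations had conditional selection probability at least $h_t$. It follows that $M\,\E\sum_th_t\le r+1$. Together with \eqref{eq:dominate}, this gives
\begin{equation}\label{eq:notfull}
\Prob(\text{a tame collapse occurs and the selection is never full})\le(r+1)\big(e^{-\eta n/2}+e^{-\eta Jn}\big).
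\end{equation}

\smallskip\noindent\emph{Witnesses.}
Suppose that the selection is full. Let $a_j$ be the chosen column of $(X^j-X^0)/\sigma$, and let $b_j$ be the same column of $(Y^j-Y^0)/\sigma$. By \eqref{eq:linear} and \eqref{eq:incident}, we have $E_1a_j=b_j+O(\delta^2)$. Also,
\begin{equation}\label{eq:position}
\norm{a_j}\le2K_3,\qquad\mathrm{dist}\big(a_j,\mathrm{span}\{a_1,\dots,a_{j-1}\}\big)\ge c_0 .
\end{equation}
The squared singular values of $[a_1\cdots a_r]$ have product at least $c_0^{2r}$ and mean at most $4K_3^2$. Put $s=\lceil r/2\rceil$. If the $s$th largest singular value is $x\le1$, the arithmetic-geometric mean inequality gives $c_0^{2r}\le x^r(1+4K_3^2)^r$. So that singular value is at least $1/K$. The singular value decomposition then provides an $r\times s$ matrix $V$ with $\norm V_2\le K$ such that $Q=[a_1\cdots a_r]V$ has orthonormal columns. With $Q'=[b_1\cdots b_r]V$, we obtain
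\begin{equation}\label{eq:fit}
\norm{E_1Q-Q'}^2\le K\delta^4s\le\gamma^2\delta^2s/12 .
\end{equation}

The same construction assigns a pair $(Q,Q')$ to every choice of $r+1$ list entries and $r$ column indices that satisfies \eqref{eq:position}. By rotation invariance, $\E(\tilde E_1-E_1)^2=vI$ for some $v\in[0,9\nu^2]$. Call such a choice a \emph{witness} if
\[
\|\tilde E_1Q-Q'\|^2\le(v+\gamma^2\delta^2/6)s .
\]
The selection is independent of $G_1$. For the selected choice, \eqref{eq:fit} shows that the left side has mean at most $(v+\gamma^2\delta^2/12)s$ over $G_1$. For any pair $(Q,Q')$ independent of $\tilde E_1$, Lemma~\ref{le:prior}(i) shows that it has mean at least $(v+\gamma^2\delta^2/3)s$.

The function $\tilde E_1\mapsto\|\tilde E_1Q-Q'\|$ is $1$-Lipschitz. By Lemma~\ref{le:prior}(ii), its variance in either case has order at most $1/n$, so its mean differs from the witness threshold by a constant multiple of $\sqrt s$. The same lemma yields $c_2>0$, independent of $\eta$, with the following two properties:
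\begin{itemize}
\item the selection is full but is not a witness with probability at most $e^{-c_2ns}$;
\item a choice independent of $\tilde E_1$ is a witness with probability at most $e^{-c_2ns}$.
\end{itemize}

\smallskip\noindent\emph{Conclusion.}
Let $\mathcal W$ be the event that, for some level and some assignment of the two roles, the list has at most $M^2$ entries and contains a witness. This event is determined by $\tilde E$ together with $H$ and the simulations. The mutual information between these two objects is $L^+$. If they were independent, $\mathcal W$ would have probability at most
\[
2k\,(pM^2)^{r+1}e^{-c_2ns}\le2k\,e^{36\eta Jns-c_2ns}\le e^{-c_2ns/4},
\]
provided that $\eta\le c_2/(72J)$. By \eqref{eq:event},
\[
\Prob(\mathcal W)\le\frac{4(L^++\log2)}{c_2ns}\le\frac18
\]
for a suitable $c_1$, because $s$ is at least a constant multiple of $\eta n$. Finally, sum the exceptional probabilities in \eqref{eq:list}, \eqref{eq:notfull} and the first property above over the $2k\le2n$ levels and roles. This shows that a tame collapse occurs outside $\mathcal W$ with probability $o(1)$.
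\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:levels}]
By Lemma~\ref{le:surprise}, with probability $1-o(1)$ no client has surprisal greater than $3\eta n$ at any level. On this event every collapse is tame.

On the same event, level $J$ cannot be reached before the first step. Otherwise $\mu_1$ would at that time be at most $e^{3\eta Jn}$ times the prior. Since $y_1=B_1+O(\delta^2)$, it would also be supported on $\{\norm{B_1-Y_{1,J}}\le K\delta^2\}$. By Lemma~\ref{le:prior}, every such set has prior probability at most $e^{-c_3n}$, where $c_3>0$ is independent of $\eta$. This is impossible when $3\eta J<c_3$.

If the output $Z$ is accurate, its range is that of $\binom{I_p}{\hat X}$ with $\|\hat X-X^*\|=O(\eps)$. For a suitable $K_1$, this distance is at most $\sigma_k/(10d)$. When the audit stops below level $k$, the whole transcript has been read and some client is diffuse. By Lemma~\ref{le:miss}, the probability that this happens and the output is accurate is at most $e^{-\eta n}$. The output is accurate with probability at least $1/2-o(1)$ under the conditioned law, so level $k$ is reached with probability at least $1/2-o(1)$.

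By Lemma~\ref{le:collapse}, with probability at least $3/8-o(1)$ the audit reaches level $k$, takes its first step below level $J$, and has no collapse. In that case, $J$ consecutive levels below $k$ cannot all be free of steps, since the last step before them would be a collapse.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:probes}]
We construct a statistic of the history that distinguishes the true matrices from independent copies.

\smallskip\noindent\emph{One probe.}
Consider a probe at level $\ell$. Write $\sigma=\sigma_\ell$ and $e_i=(g_i(\bar X)-\bar Y_i)/\sigma$. We have $\norm{g_i(X_\ell)-Y_{i,\ell}}\le2\sigma$ almost surely, so $\bar g_i$ satisfies the same bound. Hence $\|\bar X-X_\ell\|=O(\sigma)$, and
\[
e_i=\big(g_i(X_\ell)-\bar g_i(X_\ell)\big)/\sigma+O(\delta).
\]
It follows that $\norm{e_i}=O(1)$. The reports ensure that $\norm{\Pi e_i}=O(\delta)$.

Given the history after the reports, $e_1$ and $e_2$ have mean zero, and $(E_1,e_1)$ is independent of $(E_2,e_2)$. Therefore
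\begin{equation}\label{eq:zeta}
\zeta=\ip{D_1^{-1}E_1e_1,e_2}+\ip{D_2^{-1}E_2e_2,e_1}
\end{equation}
has conditional mean zero, and $\zeta=O(\delta)$.

Before the probe, some client $i$ is diffuse. Its report leads to at most $e^{\eta n/2}$ possible values of $\bar g_i(X_\ell)$. By \eqref{eq:diffuse}, the matrix $g_i(X_\ell)$ lies within $\sigma/5$ of one of them with probability at most $e^{-\eta n/2}$. So $\norm{e_i}\ge1/6$ with probability at least $1/2$. Since $\ip{e_1,e_2}$ has mean zero,
\begin{equation}\label{eq:var}
\E\big[\norm{e_1+e_2}^2\ \big|\ \text{history before the probe}\big]\ge1/72 .
\end{equation}

Suppose that the probe is complete, and let $U=(X^*-\bar X)/\sigma=O(1)$. From \eqref{eq:inv} and \eqref{eq:linear} we get $z_i=e_i+E_iU+O(\delta^2)$. Subtracting the equation for $\bar X$ from \eqref{eq:riccati} gives $\cT U=z_1+z_2+O(\delta)$. With $z=(z_1,z_2)$ and $u(z)=\cT^{-1}(z_1+z_2)$, we conclude that
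\begin{equation}\label{eq:ez}
e_i=z_i-E_iu(z)+O(\delta^2),\qquad\norm{z_i}=O(1),\qquad\norm{\Pi z_i}=O(\delta).
\end{equation}

For a pair $\Theta=(\Theta_1,\Theta_2)$ of symmetric matrices, define
\[
\Phi(\Theta,z)=\sum_{(i,j)=(1,2),(2,1)}\Big[\ip{D_i^{-1}\Theta_iz_i,z_j}-\ip{D_i^{-1}\Theta_i^2u(z),z_j}-\ip{D_i^{-1}\Theta_iz_i,\Theta_ju(z)}\Big].
\]
Let $E=(E_1,E_2)$, and let $(E',\tilde E')$ be a copy of $(E,\tilde E)$ independent of everything else. Substituting \eqref{eq:ez} in \eqref{eq:zeta} gives
\begin{equation}\label{eq:true}
\Phi(E,z)=\zeta+O(\delta^3).
\end{equation}
For the independent copy, Lemma~\ref{le:prior}(i) gives instead
\begin{equation}\label{eq:fresh}
\E_{E'}\Phi(E',z)=-\delta^2\ip{u(z),z_1+z_2}+O(\delta^3)\le-\frac{\delta^2}{d}\norm{e_1+e_2}^2+O(\delta^3).
\end{equation}

\smallskip\noindent\emph{Summing over probes.}
Define a function of $\Theta$, determined by $H$, by
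\[
\Psi_H(\Theta)=\sum_{\text{complete probes}}\big[\Phi(\Theta,z)-\Phi(\Theta,\Pi z)\big],\qquad\Pi z=(\Pi z_1,\Pi z_2).
\]
By \eqref{eq:ez}, each subtracted term is $O(\delta^3)$ when $\Theta$ is $E$ or $E'$. At most one probe is incomplete. Hence \eqref{eq:true} and \eqref{eq:fresh} imply
\[
\Psi_H(E)-\E_{E'}\Psi_H(E')\ge\sum_{\text{all probes}}\Big[\zeta+\frac{\delta^2}{d}\norm{e_1+e_2}^2-K\delta^3\Big]-K\delta .
\]
Whether a probe is made is determined by the history before it. We may thus take expectations term by term, using \eqref{eq:var} and the zero mean of $\zeta$.

The function $\Psi_H$ is a polynomial of degree two. The blur is centered and independent of $(E,H)$, so adding it shifts $\E\Psi_H(E)$ and $\E\Psi_H(E')$ by the same amount. For small $\delta$, we obtain
\begin{equation}\label{eq:signal}
\E\Psi_H(\tilde E)-\E\Psi_H(\tilde E')\ge\frac{\delta^2}{144d}\,\E N-K\delta .
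\end{equation}

\smallskip\noindent\emph{Conversion to information.}
We claim that $\Psi_H$ is $K_5\sqrt k$-Lipschitz on the set $\norm{\Theta_i}_2\le3\delta+3\nu$, with $K_5$ independent of $\eta$. Let $z^a$ stack the $a$th columns of $z_1$ and $z_2$. Since $\cT$ acts on each column separately,
\[
\Phi(\Theta,z)=\sum_{a=1}^p\ip{P_a(\Theta),z^a(z^a)^\top},
\]
where $P_a$ is a fixed matrix polynomial of degree two with a bounded number of terms and with coefficients of bounded spectral norm. On the stated set, $P_a$ has a bounded Lipschitz constant in the Frobenius norm.

Split $z^a=\check z^a+\hat z^a$, where $\check z=\Pi z$. Then
\[
\Psi_H(\Theta)=\sum_{a=1}^p\ip{P_a(\Theta),S_a},\qquad S_a=\sum_{\text{complete probes}}\big[\hat z^a(z^a)^\top+\check z^a(\hat z^a)^\top\big].
\]
By the choice of $\Pi$, the vectors $\hat z^a$ from different probes are orthogonal. Each of the two sums in $S_a$ therefore consists of at most $k$ mutually orthogonal matrices of bounded norm. Thus $\norm{S_a}=O(\sqrt k)$, which proves the claim.

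Apply the variational inequality to the laws of $(\tilde E,H)$ and $(\tilde E',H)$, with $\Psi_H$ centered at its mean over $\tilde E'$. By Lemma~\ref{le:prior}(ii), there is $K_6$, independent of $\eta$, such that for every $t>0$,
\[
t\big(\E\Psi_H(\tilde E)-\E\Psi_H(\tilde E')\big)\le L^++K_6t^2k/n .
\]
Optimizing over $t$ bounds the left side of \eqref{eq:signal} by $2\sqrt{K_6kL^+/n}$. The proposition follows.
\end{proof}

\end{document}
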